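\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mPr}{\mathbf{Pr}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\MI}{\mathrm{MI}_{\vartheta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Multimode Diagnosis through One Error Equation]{Multimode Diagnosis through One Error Equation: Short Proofs and Corrected Statements}
\author{Claude}
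\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two theorems of Dong, Sharifi Kolarijani and Mohajerin Esfahani on mode detection in switched affine systems. Both rest on one classical substitution, which removes the plant from the dynamics of the matched residual. The first theorem turns filter design into a finite program. We prove both directions of this equivalence, for stable unmatched loops, decoupling from every initial state, and a feasibility margin tending to zero. The second certifies a threshold and a matched time under iid sub-Gaussian noise and distinct filter poles. We obtain the original constants under two conventions implicit in the original proof: the state at the switch is given, and the filter state is measured in modal coordinates. Examples show that the certificate is false if either convention is dropped. One extra term in the matched time covers the random state left by the previous mode.
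\end{abstract}

\section{Introduction}

A controller for a switched system often has to infer the active mode from noisy outputs. Dong, Sharifi Kolarijani and Mohajerin Esfahani~\cite{DKM} do this with a bank of low-order filters, each of which has a small output, or residual, in one mode only. Their analysis consists of an exact reformulation of the design problem \cite[Theorem~3.1]{DKM} and a probabilistic certificate for the resulting filters \cite[Theorem~3.8]{DKM}. This note derives both from one first-order recursion.

\subsection{Literature review}

\emph{Polynomial filters:} The filters of~\cite{DKM} come from the difference-algebraic equation (DAE) approach of \cite{NF,ML}. The proof of the design theorem in~\cite{DKM} quotes lemmas on polynomial matrix products and on the $\Ht$-norm, and shows that the constraints are sufficient. The proof of the certificate enlarges the DAE by an impulse carrying the initial state. It then builds a Jordan realization for each entry of the resulting transfer function, following \cite[Lemma~3.4]{PAWM}, and superposes these realizations. Two further lemmas handle the noise. The later work~\cite{DPPM} also carries the initial state as a term in the DAE, and assumes that its effect decays. We know of no other proof of the two theorems.

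\emph{Observers:} The substitution used below is Luenberger's observer error~\cite{Lue}. It is well known that a parity relation yields a solution of Luenberger's equations in companion form; see \cite[Chapter~5]{Ding}, and~\cite{VWK} for a nonlinear version. Our observation is that in~\cite{DKM} this solution is already a block of the decision variable, and that the matrix in the certificate is this block in modal coordinates.

\emph{Noise bounds:} The Gramian argument for $\Ht$ inequalities and the Chernoff bound are standard; see \cite{SGC} and \cite{Ver}. We include their short proofs. Bounding a sub-Gaussian state by a covariance-like matrix, as we do for the random switching state, is also known~\cite{Ao}.

\subsection{Main contributions}

\begin{itemize}
\item \textbf{Exact reformulation:} We prove sufficiency and necessity of the design constraints (Theorem~\ref{thm:design}). The unmatched loops are assumed stable, decoupling is required from every initial state, and the optimal values agree as the margin tends to zero.
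\item \textbf{Probabilistic certificate:} For sub-Gaussian noise and distinct poles, we prove the certificate with its original constants, for a given switching state in modal coordinates (Theorem~\ref{thm:cert}(i)). The proof solves one recursion and bounds its two terms. It needs no enlarged DAE and no entrywise realizations.
\item \textbf{Sharpness of the hypotheses:} Read literally, with companion coordinates or with a random switching state, \cite[Theorem~3.8]{DKM} is false, even for optimal filters in steady state (Section~\ref{sec:ex}). Theorem~\ref{thm:cert}(ii) gives a valid matched time for the random state, with the same threshold.
\end{itemize}

Section~\ref{sec:model} sets up the two problems and Section~\ref{sec:main} states the results. The proofs are in Section~\ref{sec:proofs} and the counterexamples in Section~\ref{sec:ex}. Section~\ref{sec:end} concludes.

\paragraph{\bf Notation}
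We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\q$ for the forward shift. A matrix is stable if its spectral radius is less than $1$. For a transfer function $\T$ with scalar output, $\|\T\|_{\Ht}^2$ is the sum of the squared norms of its impulse response coefficients, and $[\T]_{\rm ss}$ is its steady-state gain. A block marked $*$ is determined by symmetry.

\section{Model Description and Problem Statement}\label{sec:model}

\subsection{Model description}

The plant and the controller each have modes $1,\dots,n$. In the status $\St_{ih}$, the controller is in mode $i$ and the plant is in mode $h$. There is one filter for each pair $(i,j)$. We fix this pair and drop it from the notation. In the status $\St_{ih}$ the closed loop is
\begin{equation}\label{eq:plant}
x(k+1)=A_hx(k)+E_hd(k)+W_h\omega(k),\qquad y(k)=C_hx(k)+D_h\omega(k),
\end{equation}
with state $x\in\R^{n_x}$, output $y\in\R^{n_y}$, deterministic scalar reference $d$ and noise $\omega$. Our $A_h$ and $W_h$ include the feedback: they are $A^{cl}_{ih}$ and $W_h+B_hK_iD_h$ in~\cite{DKM}. The transfer functions from $d$ and $\omega$ to $y$ are $\T^h_{dy}$ and $\T^h_{\omega y}$.

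Fix a real polynomial $a(\q)=\q^{d_N+1}+a_{d_N}\q^{d_N}+\dots+a_0$ with all roots in the open unit disk. The residual is $r=\F[y]$, where
\begin{equation}\label{eq:filter}
\F(\q)=\frac{N(\q)L_0}{a(\q)},\qquad N(\q)=\sum_{m=0}^{d_N}N_m\q^m,\qquad N_m=[\hat N_m\ \ \check N_m],\qquad L_0=\begin{bmatrix}0\\-I\end{bmatrix}.
\end{equation}
The rows $\hat N_m$ and $\check N_m$ have lengths $n_x$ and $n_y$. Only the rows $\check N_m$ enter $\F$.

\subsection{Problem statements}

\noindent\textbf{Problem 1.} (Optimal bank of filters) Minimize $\sum_h\eta_h$ over the filters~\eqref{eq:filter} and numbers $\eta_1,\dots,\eta_n$ such that
\begin{subequations}\label{eq:spec}
\begin{align}
&N(\q)L_0[y]=0 &&\text{in the status $\St_{ij}$ with $\omega=0$, for all $x(0)$ and $d$},\label{eq:spec-a}\\
&\big|[\F\T^h_{dy}]_{\rm ss}\big|\ge1 &&\text{for } h\ne j,\label{eq:spec-b}\\
&\|\F\T^h_{\omega y}\|_{\Ht}^2\le\eta_h &&\text{for all } h.\label{eq:spec-c}
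\end{align}
\end{subequations}

\begin{remark}[Reading of Problem 1]\label{rem:reading}
In~\cite{DKM}, condition~\eqref{eq:spec-a} is printed as $\F\T^j_{dy}=0$, and \eqref{eq:spec-c} is printed without the square. The proof there decouples both $x$ and $d$ and bounds the squared norm, as does the formulation in \cite[(5a), (5b)]{DPPM}. We follow that reading. Condition~\eqref{eq:spec-a} always implies $\F\T^j_{dy}=0$. The two are equivalent when $(A_j,E_j)$ is controllable, since every noise-free trajectory is then the tail of one starting from rest. Without controllability, the printed condition can make the reformulation false (Section~\ref{ex:ctrb}).
\end{remark}

\noindent\textbf{Problem 2.} (Probabilistic performance certificates) Let the status be held at $\St_{ij}$ from a given time $t_s$ on. For $\beta\in(0,1]$, find a threshold $\varepsilon$ and a matched time $T$ such that
\begin{equation}\label{eq:goal}
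\mPr\big[\,|r(t_s+k)|\le\varepsilon\,\big]\ge1-\beta\qquad\text{for every integer } k\ge\max\{T,0\}.
\end{equation}

\section{Main Result}\label{sec:main}

\subsection{Filter design}

The filter has the companion realization
\begin{equation}\label{eq:real}
\bar x(k+1)=A_r\bar x(k)+B_ry(k),\qquad r(k)=C_r\bar x(k),
\end{equation}
where $C_r=[0\ \cdots\ 0\ 1]$. We display $A_r$ and $B_r$ together with the matrix $M$ formed by the unused rows of the numerator:
\[
A_r=\begin{bmatrix}0&\cdots&0&-a_0\\1&\cdots&0&-a_1\\ \vdots&\ddots&\vdots&\vdots\\0&\cdots&1&-a_{d_N}\end{bmatrix},\qquad
B_r=-\begin{bmatrix}\check N_0\\ \vdots\\ \check N_{d_N}\end{bmatrix},\qquad
M=\begin{bmatrix}\hat N_0\\ \vdots\\ \hat N_{d_N}\end{bmatrix}.
\]
In the status $\St_{ih}$, the cascade of \eqref{eq:plant} and \eqref{eq:real} has state $\X=[x^\top\ \bar x^\top]^\top$. Its state, noise and output matrices are
\[
\mathcal A_h=\begin{bmatrix}A_h&0\\B_rC_h&A_r\end{bmatrix},\qquad
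\mathcal D_h=\begin{bmatrix}W_h\\B_rD_h\end{bmatrix},\qquad \mathcal C_r=[0\ \ C_r].
\]
Put $\mathcal B=B_rD_j-MW_j$ and $\bar N=[N_0\ \cdots\ N_{d_N}]$. Let $\mathcal L_h$ be the stack of $d_N+1$ copies of $L_0C_h(I-A_h)^{-1}E_h$, and let
\[
\bar H=\begin{bmatrix}H_0&H_1&&\\&\ddots&\ddots&\\&&H_0&H_1\end{bmatrix},\qquad
H_0=\begin{bmatrix}A_j&E_j\\C_j&0\end{bmatrix},\qquad H_1=\begin{bmatrix}-I&0\\0&0\end{bmatrix},
\]
where $\bar H$ has $d_N+1$ block rows. For a margin $\vartheta>0$, write $\MI(A,B,C;P,\eta)$ for the matrix inequalities
\[
\begin{bmatrix}P&AP&B\\ *&P&0\\ *&*&I\end{bmatrix}\succeq\vartheta I,\qquad
\begin{bmatrix}\eta&CP\\ *&P\end{bmatrix}\succeq\vartheta I .
\]
The program of \cite[Theorem~3.1]{DKM} minimizes $\sum_h\eta_h$ over $\bar N$, positive numbers $\eta_h$ and symmetric matrices $P_h$, subject to
\begin{subequations}\label{eq:prog}
\begin{align}
&\bar N\bar H=0,\label{eq:prog-a}\\
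&|a(1)^{-1}\bar N\mathcal L_h|\ge1\quad\text{for } h\ne j,\label{eq:prog-b}\\
&\MI(A_r,\mathcal B,C_r;P_j,\eta_j),\label{eq:prog-c}\\
&\MI(\mathcal A_h,\mathcal D_h,\mathcal C_r;P_h,\eta_h)\quad\text{for } h\ne j.\label{eq:prog-d}
\end{align}
\end{subequations}

\begin{theorem}[Exact finite reformulation]\label{thm:design}
Let $A_h$ be stable for $h\ne j$. A filter~\eqref{eq:filter} and numbers $\eta_h$ satisfy~\eqref{eq:spec}, with strict inequalities in~\eqref{eq:spec-c}, if and only if they come from a feasible point of~\eqref{eq:prog} for some $\vartheta>0$, and hence for all smaller margins. In particular, the infimum of the program converges to that of Problem~1 as $\vartheta\downarrow0$.
\end{theorem}

The proof is in Section~\ref{sec:pf-design}. The stability hypothesis is necessary for~\eqref{eq:prog-d} to be feasible, as noted in \cite[Proposition~3.3]{DKM}.

\subsection{Performance certificates}

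\begin{assumption}[Sub-Gaussian noise]\label{as:noise}
The vectors $\omega(k)$ are iid with mean zero, and there is $\zeta>0$ such that $\mE[\rme^{g\omega(k)}]\le\rme^{\zeta^2\|g\|^2/2}$ for every real row $g$.
\end{assumption}

As in~\cite{DKM}, let the roots $\lambda_1,\dots,\lambda_{d_N+1}$ of $a$ be distinct. They may be complex. Put $\lambda=\max_\ell|\lambda_\ell|$, and define $V$ and $\mathsf B$ by their rows
\begin{equation}\label{eq:V}
V_\ell=\frac{[1\ \ \lambda_\ell\ \cdots\ \lambda_\ell^{d_N}]}{\prod_{p\ne\ell}(\lambda_\ell-\lambda_p)},\qquad
\mathsf B_\ell=-\frac{\sum_m\hat N_m\lambda_\ell^m}{\prod_{p\ne\ell}(\lambda_p-\lambda_\ell)}.
\end{equation}
Thus $\mathsf B=(-1)^{d_N+1}VM$, and $\mathsf B$ is the matrix $\mathsf B_{ij}$ of~\cite{DKM}. We call $V\bar x$ the \emph{modal coordinates} of the filter. In them, the state matrix is $\operatorname{diag}(\lambda_\ell)$ and the output row is $[1\ \cdots\ 1]$; see~\eqref{eq:modal}. Let $\cV=\operatorname{diag}(I,V)$.

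\begin{theorem}[Probabilistic performance certificates]\label{thm:cert}
Let Assumption~\ref{as:noise} hold, and let $a$ have distinct roots with $0<\lambda<1$. Take any feasible point of~\eqref{eq:prog}, and any $\bar\eta\ge\eta_j$, $\mu>0$ and $\beta\in(0,1]$. Put
\[
\gamma=\zeta\sqrt{2\ln(2/\beta)},\qquad \kappa=\sqrt{d_N+1}\,\big(1+\lambda^{-1}\|\mathsf B\|\big).
\]
Then \eqref{eq:goal} holds with
\begin{equation}\label{eq:cert}
\varepsilon=(\mu+\gamma)\sqrt{\bar\eta},\qquad
T=\left\lceil\frac{\log\big(\psi/(\mu\sqrt{\bar\eta})\big)}{\log\lambda^{-1}}\right\rceil
\end{equation}
(read $T=0$ if $\psi=0$) in each of the following cases.
\begin{enumerate}
\item[(i)] The state $\X(t_s)$ is given, and $\psi=\kappa\|\cV\X(t_s)\|$.
\item[(ii)] The state $\X(t_s)$ is produced by the status $\St_{ii}$, $i\ne j$, either in steady state or after any fixed time from a given state, and $\psi=\kappa\big(\|\cV\,\mE[\X(t_s)]\|+\gamma\|\cV P_i^{1/2}\|\big)$.
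\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pf-cert}.

\begin{remark}[Relation to the original certificate]
Take optimal filters, and let $\bar\eta$ be the largest matched bound among the $n$ filters of controller mode $i$. Case~(i) then gives exactly the threshold and matched time of \cite[Theorem~3.8]{DKM}, under the conventions of its proof. That proof propagates the filter state with $\operatorname{diag}(\lambda_\ell)$ and $[1\ \cdots\ 1]$, which means modal coordinates. It also counts no fluctuation of $\X(t_s)$, which means a given state. The printed statement records neither convention, and Section~\ref{sec:ex} shows that both are needed.
\end{remark}

\section{Technical Proofs of Main Results}\label{sec:proofs}

\subsection{Proofs for the filter design}\label{sec:pf-design}

Read block by block, with $\hat N_{-1}:=0$, constraint~\eqref{eq:prog-a} says
\begin{equation}\label{eq:blocks}
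\hat N_{d_N}=0,\qquad \hat N_mA_j+\check N_mC_j=\hat N_{m-1},\qquad \hat N_mE_j=0\qquad(0\le m\le d_N).
\end{equation}

\begin{lemma}[Error equation]\label{lem:error}
Under~\eqref{eq:prog-a} and in the status $\St_{ij}$, the signal $e=\bar x-Mx$ satisfies
\begin{equation}\label{eq:error}
e(k+1)=A_re(k)+\mathcal B\omega(k),\qquad r(k)=C_re(k).
\end{equation}
\end{lemma}

\begin{proof}
The last row of $M$ is zero. So $C_rM=0$, and $A_rM$ is $M$ shifted down by one row. The rest of~\eqref{eq:blocks} therefore reads $MA_j-B_rC_j=A_rM$ and $ME_j=0$. Now subtract $M$ times the state equation~\eqref{eq:plant} from~\eqref{eq:real}.
\end{proof}

\begin{lemma}[Gramian bound]\label{lem:gram}
Let $A$ be stable, let $C$ be a row, and put $Q=\sum_{m\ge0}A^mB(A^mB)^\top$. Then $\MI(A,B,C;P,\eta)$ holds for some $P$ and $\vartheta>0$ if and only if $CQC^\top=\sum_m\|CA^mB\|^2<\eta$. Every such $P$ satisfies $P\succeq Q$.
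\end{lemma}

\begin{proof}
By Schur complements, the inequalities hold for some $\vartheta>0$ exactly when $P\succ0$, $P\succ APA^\top+BB^\top$ and $\eta>CPC^\top$. Iterating the middle inequality gives $P\succeq Q$, so $\eta>CQC^\top$. Conversely, take $P=Q+\delta\sum_mA^m(A^m)^\top$ with $\delta>0$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
\emph{Decoupling.} Given the rows $\check N_m$ of a filter, the first equation of~\eqref{eq:blocks} and the second for $m=d_N,\dots,1$ determine the rows $\hat N_m$. The remaining equations ask that $R:=\hat N_0A_j+\check N_0C_j$ and all $\hat N_mE_j$ vanish. In the status $\St_{ij}$ with $\omega=0$,
\begin{align*}
\sum_m\check N_my(k+m)&=Rx(k)+\sum_m\hat N_m\big(x(k+m+1)-A_jx(k+m)\big)\\
&=Rx(k)+\sum_m\hat N_mE_j\,d(k+m).
\end{align*}
Since $x(0)$ and $d$ are arbitrary, \eqref{eq:spec-a} holds exactly when the filter comes from a solution of~\eqref{eq:prog-a}.

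\emph{Gain.} For $h\ne j$ the cascade is stable, so its steady-state gain is $\F(1)C_h(I-A_h)^{-1}E_h=a(1)^{-1}\bar N\mathcal L_h$. Thus \eqref{eq:spec-b} is \eqref{eq:prog-b}.

\emph{Noise.} The map $\omega\mapsto r$ is realized by $(\mathcal A_h,\mathcal D_h,\mathcal C_r)$ for $h\ne j$. For $h=j$, Lemma~\ref{lem:error} realizes it by $(A_r,\mathcal B,C_r)$. By Lemma~\ref{lem:gram}, the strict form of~\eqref{eq:spec-c} is equivalent to solvability of \eqref{eq:prog-c} and \eqref{eq:prog-d} for some $\vartheta>0$. Making~\eqref{eq:spec-c} strict does not change the infimum of Problem~1, which gives the last claim.
\end{proof}

\subsection{Proof of the probabilistic certificates}\label{sec:pf-cert}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Let $k\ge\max\{T,0\}$, so that $\psi\lambda^k\le\mu\sqrt{\bar\eta}$. Solving~\eqref{eq:error} gives
\begin{equation}\label{eq:split}
r(t_s+k)=c\,\X(t_s)+\sum_{m=0}^{k-1}C_rA_r^m\mathcal B\,\omega(t_s+k-1-m),\qquad c:=C_rA_r^k\,[-M\ \ I].
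\end{equation}

\emph{Transient.} We have
\begin{equation}\label{eq:modal}
V_\ell A_r=\lambda_\ell V_\ell,\qquad \sum_\ell V_\ell=C_r .
\end{equation}
The first identity holds because $a(\lambda_\ell)=0$. The second compares the coefficients of $z^{d_N}$ in the Lagrange interpolation of $1,z,\dots,z^{d_N}$ at the roots. Hence $C_rA_r^k=[\lambda_1^k\ \cdots\ \lambda_{d_N+1}^k]\,V$. Since $VM=\pm\mathsf B$, every $\xi=[x^\top\ \bar x^\top]^\top$ satisfies
\begin{equation}\label{eq:transient}
|c\,\xi|\le\sqrt{d_N+1}\,\lambda^k\big(\|V\bar x\|+\|\mathsf B\|\,\|x\|\big)\le\kappa\lambda^k\|\cV\xi\|.
\end{equation}

\emph{Noise.} Let $Z=\sum_tg_t\omega(t)$, where the rows $g_t$ satisfy $\sum_t\|g_t\|^2\le v$ and $v>0$. Independence gives $\mE[\rme^{\pm\phi Z}]\le\rme^{\phi^2\zeta^2v/2}$; for an infinite sum, add Fatou's lemma. Markov's inequality with $\phi=\gamma/(\zeta^2\sqrt v)$ yields
\begin{equation}\label{eq:tail}
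\mPr\big[\,|Z|>\gamma\sqrt v\,\big]\le2\rme^{-\gamma^2/(2\zeta^2)}=\beta .
\end{equation}

\emph{Case (i).} By~\eqref{eq:prog-c} and Lemma~\ref{lem:gram}, the sum in~\eqref{eq:split} admits $v=\bar\eta$. So with probability at least $1-\beta$,
\begin{equation}\label{eq:done}
|r(t_s+k)|\le\psi\lambda^k+\gamma\sqrt{\bar\eta}\le\varepsilon .
\end{equation}

\emph{Case (ii).} Now $c\,\X(t_s)=c\,\mE[\X(t_s)]+\sum_mc\,\mathcal A_i^m\mathcal D_i\,\omega(t_s-1-m)$. By \eqref{eq:prog-d} and Lemma~\ref{lem:gram}, the squared norms of these new coefficients sum to at most $\|cP_i^{1/2}\|^2$. By~\eqref{eq:transient}, $\|cP_i^{1/2}\|\le\kappa\lambda^k\|\cV P_i^{1/2}\|$. Apply~\eqref{eq:tail} to all the noise terms together, with $\sqrt v=\sqrt{\bar\eta}+\kappa\lambda^k\|\cV P_i^{1/2}\|$, and apply~\eqref{eq:transient} to the mean. This gives~\eqref{eq:done} again.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

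The examples below play no part in the proofs. They show that the conventions we made explicit cannot be removed. Take two modes, scalar noise $\omega(k)\sim\mathcal N(0,1)$, no feedback, and a parameter $\rho\ge0$:
\begin{equation}\label{eq:example}
x(k+1)=d(k),\qquad y=\begin{bmatrix}x+\rho\omega\\ \omega\end{bmatrix}\text{ in mode 1},\qquad y=\begin{bmatrix}\omega\\ x+\rho\omega\end{bmatrix}\text{ in mode 2}.
\end{equation}
Let $(i,j)=(1,2)$ and $d\equiv\bar d>0$, and let the system be in the steady state of $\St_{11}$ at time $t_s$.

By~\eqref{eq:blocks}, $M=0$ and the filter ignores $y_2$. Thus $\mathsf B=0$ and $r=f[y_1]$, where $f=p/a$ and $\deg p\le d_N$. Problem~1 minimizes $(1+\rho^2)\|f\|_{\Ht}^2$ subject to $|f(1)|\ge1$. Its minimizers are $\pm f_*$, where $f_*(1)=1$ and $f_*$ does not depend on $\rho$. The filter for $j=1$ is symmetric, so $\bar\eta=\|f_*\|_{\Ht}^2$.

We compute with these values. By Theorem~\ref{thm:design} and strict convexity, optimal filters and bounds of~\eqref{eq:prog} tend to them, up to sign, as $\vartheta\downarrow0$. The failures below therefore persist for all small margins.

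\subsection{A random switching state}

Let $a(\q)=\q-\frac12$. Then $V=1$, $f_*=\frac12/(\q-\frac12)$ and $\bar\eta=\frac13$. The mean $\mE[\X(t_s)]=[\bar d\ \ \bar d]^\top$ does not depend on $\rho$. Neither do $\varepsilon$ and the time $T$ computed from $\psi=\kappa\|\mE[\X(t_s)]\|$.

Fix $k>\max\{T,0\}$. The state $\bar x(t_s)$ has variance $\rho^2/3$, so by~\eqref{eq:split} the residual $r(t_s+k)$ is Gaussian with variance at least $4^{-k}\rho^2/3$. Hence $\mPr[|r(t_s+k)|\le\varepsilon]\to0$ as $\rho\to\infty$. A random switching state therefore cannot be replaced by its mean.

\subsection{Companion coordinates}

Let $\rho=0$ and $a(\q)=\q^2-\lambda^2$ with $\lambda=0.1$. For $p=p_1\q+p_0$ we have $\|f\|_{\Ht}^2=(p_0^2+p_1^2)/(1-\lambda^4)$, so the optimum is $p_0=p_1=0.495$. The steady state is deterministic, and equals $\X(t_s)=\bar d\,[1\ \ 0.505\ \ 1]^\top$.

Omitting $\cV$ would give $\psi=\sqrt2\,\|\X(t_s)\|\approx2.12\,\bar d$. Choose $\mu$ with $\mu\sqrt{\bar\eta}=\bar d/4$. Then \eqref{eq:cert} gives $T=1$ and $\varepsilon=\bar d/4+\gamma\sqrt{\bar\eta}$. However,
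\[
r(t_s+1)=0.505\,\bar d+0.495\,\omega(t_s),
\]
so $\mPr[|r(t_s+1)|\le\varepsilon]\to0$ as $\bar d\to\infty$.

\subsection{Decoupling from rest only}\label{ex:ctrb}

Let $d_N=0$. Append to~\eqref{eq:example} a state $x'$ with $x'(k+1)=0$, and add $x'$ to $y_1$ in mode~2. No transfer function changes. So Problem~1 remains feasible if \eqref{eq:spec-a} is weakened to $\F\T^2_{dy}=0$. But $C_2$ is now invertible, so \eqref{eq:blocks} forces $\bar N=0$, and \eqref{eq:prog} is infeasible.

\section{Conclusion and future directions}\label{sec:end}

The constraint $\bar N\bar H=0$ makes each filter an observer of $Mx$, with the matched residual as one coordinate of its error. Under the conventions stated above, the design theorem and the certificate of~\cite{DKM} follow from this fact together with a telescoping sum, a Gramian bound and a Chernoff bound. Like the original, the certificate concerns one time instant and a prescribed mode sequence. A guarantee for the whole diagnosis loop, in which the residuals decide when the controller switches, would need a separate argument.

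\end{document}
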